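# GRADIENT DESCENT WITH DESIGNED LEARNING RATES LEARNS ALL PARITIES ON A RANDOM TWO-LAYER RELU NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent on an ordinary neural network is commonly treated as a Statistical Query (SQ) algorithm, and is therefore expected to need time $n^{\Omega(k)}$ to learn a parity of size $k$. The known exceptions use networks whose wiring and initial weights are built to run a program. We show that choosing the learning rates is enough. We train a fully connected two-layer ReLU network with random hidden units by full-batch gradient descent on the mean squared loss, using one sample from the uniform hypercube. The weights and the biases of the two layers have four separate nonnegative learning rates, which follow an artificial schedule that does not depend on the target, the sample or the initialization. One such schedule learns every nonconstant parity to inverse polynomial error with polynomial width, sample size and number of iterations. The rates are polynomially bounded, and the guarantee survives an adversarial perturbation of sufficiently small inverse polynomial size in every parameter at every step. More generally, consider a class of at most $2^{poly(n)}$ Boolean functions, none nearly constant, that is closed under permuting and negating inputs. A schedule can match any polynomial time learner for the class that outputs two-layer networks with polynomially bounded weights. Logarithmic precision suffices if the learner uses $O(n\log n)$ bits of workspace, and polynomially many bits suffice in general.

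## 1 INTRODUCTION

Parities are the standard example of a problem that is easy for algorithms and hard for neural networks. Gaussian elimination learns them in polynomial time, while SQ algorithms need $n^{\Omega(k)}$ resources for small sizes $k$ and exponential resources for the whole class (Blum et al., 1994; Kearns, 1998). Since a gradient is an average over examples, the SQ bound is routinely used as the benchmark for training guarantees.

Our starting point is Anonymous (n.d.), which proves $n^{O(k)}$ guarantees for a two-layer network with random $\pm1$ hidden weights and zero initial output weights. Only the output layer is trained, by full-batch gradient descent on a fixed sample. That work appeals to the SQ bound to argue that its guarantee is essentially optimal even though the hidden layer is frozen. It proposes training the biases and hidden weights as a future direction. We ask whether the SQ bound still applies once this is done.

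The question is open for the following reason. Gradient descent with sufficiently accurate gradients can emulate any efficient learner (Abbe & Sandon, 2020; Abbe et al., 2021), but those constructions place the learner in the architecture and the initial weights. A fully connected network with one layer of i.i.d. ReLU units has no apparent place to hold a program.

In this work we show that the program can be held in the learning rates. We add biases to the network above and give separate rates to the hidden weights, hidden biases, output weights and output bias. A single schedule, fixed in advance, then learns all nonconstant parities under the uniform distribution in polynomial time (Theorem 4.1). The hidden weights may start as random signs or as Gaussians. There is no weight decay, clipping, resampling or reinitialization, and the loss never changes. The result tolerates inverse polynomial errors, so $O(\log n)$ bits per parameter suffice.

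Parities are a special case. For symmetric classes of at most $2^{poly(n)}$ functions that are not nearly constant, a schedule can match any efficient learner of two-layer networks with polynomially bounded weights (Theorem 4.3). For learners with more than $O(n\log n)$ bits of workspace, our proof needs polynomially many bits of precision. It follows that a superpolynomial lower bound covering all schedules, for roughly balanced targets that small networks compute, would prove $\mathrm P\ne\mathrm{NP}$ (Corollary 4.4).

Our schedules oscillate over many orders of magnitude, and our polynomials have large degree. The results concern the computational power of the training procedure and are not a proposal for practice.

## 2 RELATED WORK

Many works give gradient descent guarantees for parities. Daniely & Malach (2020) use input distributions that reveal the support. On the uniform distribution, Barak et al. (2022) and Anonymous (n.d.) obtain $n^{O(k)}$ bounds, and Abbe et al. (2025) learn parities of size $n-O(1)$ from a $\pm1$ initialization. All of these respect the SQ bound. Barzilai (2026) separates trained two-layer networks from fixed features in the distribution-free setting.

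On the negative side, Abbe & Boix-Adserà (2022) ask whether regular architectures and initializations are universal. They prove limitations from the symmetries of training, for noisy population gradients and, under a cryptographic assumption, for noisy labels. Shoshani & Shamir (2025) show that perturbed gradient descent fails on fixed large parities. Barzilai & Shamir (2026) prove lower bounds for one-pass SGD with a constant rate, and stress that the formal link between SGD and SQ is weak. Our labels are noiseless and our perturbations are smaller than the contribution of one example, so these results do not apply.

The work closest to ours is Abbe et al. (2021), which builds on Abbe & Sandon (2020); see also Welper (2020). It shows that full-batch gradient descent on $m$ examples, with precision finer than $1/(8m)$, simulates any sample-based learner. It also shows that gradient descent falls back to SQ when the precision is coarse relative to the sample size. The simulation uses a purpose-built network, activation and initialization. We keep the network ordinary and the initialization random, at the price of a designed schedule and a smaller tolerance.

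Several of our ingredients are borrowed. Extracting single examples from batch averages is central to Abbe et al. (2021). Doing so by subtracting ReLU gradients at neighboring thresholds is the idea of Fowl et al. (2022). We find coordinates from fourth moments, as in independent component analysis (Frieze et al., 1996). We also use the three-register product of Ben-Or & Cleve (1992), the linear solver of Wiedemann (1986), and a base-four tape encoding in the style of Siegelmann & Sontag (1995).

## 3 PRELIMINARIES AND SETTING

Targets are functions $g:\{-1,1\}^n\to\{-1,1\}$, and expectations over $x$ are uniform. The parity on $S\subset[n]$ is $\chi_S(x)=\prod_{k\in S}x(k)$. We write $\circ$ for the coordinatewise product and $\sigma(t)=\max(0,t)$. Our networks are

$$f(x)=c+\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_j).\tag{1}$$

The *error* of $f$ is $\mathbb E_x(g(x)-f(x))^2$. Throughout, $n$ is sufficiently large. We use three known facts.

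**Fact 3.1.** *For $z,z',v\in\mathbb R^n$,*
$$\mathbb E_x[(z\cdot x)(z'\cdot x)(v\cdot x)\,x]=(z\cdot z')v+(z\cdot v)z'+(z'\cdot v)z-2\,z\circ z'\circ v.$$

*Proof.* A product of four coordinates has mean $1$ if its indices pair up, and $0$ otherwise. The three pairings count the terms with four equal indices three times. □

**Fact 3.2** (after Wiedemann, 1986). *A nonsingular $d\times d$ system $Az=y$ over $\mathbb F_2$, given as read-only input, can be solved in polynomial time with $O(d)$ bits of workspace.*

*Proof.* Maintain $Az+r=y$, starting from $z=0$. For $k=1,\dots,d$, compute $2d$ terms of the sequence $((A^jr)(k))_{j\ge0}$, and find its minimal polynomial $\mu$ by the Berlekamp–Massey algorithm. Since $A$ is nonsingular, $\mu(t)=1+t\mu_1(t)$. Replace $(z,r)$ by $(z+\mu_1(A)r,\ \mu(A)r)$. From then on $(A^jr)(k)=0$ for all $j$, so at the end $r=0$. □

**Fact 3.3.** *Let $L$ be a convex quadratic whose Hessian has norm at most $1/\eta$. The map $\beta\mapsto\beta-\eta\nabla L(\beta)$ is nonexpansive, and for every $\beta^*$ its iterates satisfy*
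$$L(\beta_t)\le L(\beta^*)+\frac{\|\beta_0-\beta^*\|_2^2-\|\beta_t-\beta^*\|_2^2}{2\eta t}.$$

### 3.1 TRAINING PROCEDURES

Draw $x_1,\dots,x_m$ independently and uniformly, and set $y_i=g(x_i)$. The entries of the $w_j$ are i.i.d., either uniform on $\{-1,1\}$ or standard Gaussian. The $b_j$ are i.i.d. uniform on $[-1,1]$. We set $a_j=0$ and $c=1$.

A *schedule* is a sequence of $T$ quadruples $(\eta^w,\eta^b,\eta^a,\eta^c)$ of nonnegative numbers. Let $r_i=y_i-f(x_i)$, and let $A_j=\{i:w_j\cdot x_i+b_j>0\}$ be the *active set* of unit $j$. An iteration of gradient descent on $\frac1{2m}\sum_i r_i^2$ makes the simultaneous updates

$$\begin{aligned}
w_j&\leftarrow w_j+\frac{\eta^wa_j}{m}\sum_{i\in A_j}r_ix_i,& b_j&\leftarrow b_j+\frac{\eta^ba_j}{m}\sum_{i\in A_j}r_i,\\
a_j&\leftarrow a_j+\frac{\eta^a}{m}\sum_i r_i\,\sigma(w_j\cdot x_i+b_j),\quad& c&\leftarrow c+\frac{\eta^c}{m}\sum_i r_i.
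\end{aligned}\tag{2}$$

Training has *noise* $\nu$ if, after each iteration, an adversary may change every parameter by at most $\nu$. Plain gradient descent is included, since the adversary may do nothing.

Let $\bar y$ be the mean label, and suppose $|\bar y|<1$. Define

$$\kappa=1-\bar y,\qquad \lambda_i=\frac{y_i-\bar y}{\kappa},\qquad \gamma=\frac{c-\bar y}{\kappa}.$$

Substituting these definitions in (2) gives the following.

**Proposition 3.4.** *Let $m_+$ and $m_-$ be the numbers of positive and negative labels. Then $\lambda_i=1$ if $y_i=1$, $\lambda_i=-m_+/m_-$ if $y_i=-1$, and $\sum_i\lambda_i=0$. Initially $\gamma=1$. When all $a_j$ are zero, $r_i=\kappa(\lambda_i-\gamma)$, and an iteration multiplies $\gamma$ by $1-\eta^c$.*

## 4 RESULTS

We begin with the guarantee for parities.

**Theorem 4.1.** *Let $n^{-O(1)}\le\epsilon\le1/2$. There are $m$, $N$, $T$, $\nu>0$ and a schedule, with $m,N,T,1/\nu$ and all rates at most $poly(n)$, such that the following holds for every nonempty $S\subset[n]$. With probability at least $1-\epsilon$ over the sample and initialization, training on $\chi_S$ by (2) with noise $\nu$ ends with error at most $\epsilon$.*

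*Proof.* This follows from Theorem 4.3(a) below, applied to the class $\{\pm\chi_S:S\ne\emptyset\}$ with parameters $\epsilon/2$ and $\epsilon/5$. We describe the learner.

Each example gives a linear equation over $\mathbb F_2$ in $n+1$ unknowns. A block of $n+1$ examples is nonsingular with probability $\prod_{j=1}^n(1-2^{-j})>1/4$. Run the algorithm of Fact 3.2 on $n$ blocks in turn, abandoning a block if the algorithm fails, and keep the first solution that agrees with all the examples. Except with probability $(3/4)^n+2^{n+1-n(n+1)}$, this finds $S$. Output its indicator vector $p$. The target is a function of $p\cdot x$, and the workspace is $O(n)$. □

The exponent does not depend on $|S|$, and odd sizes are included. Training the hidden layer is necessary. If it is frozen, the network lies in a space of dimension $N+1$ that does not depend on $S$. By Bessel's inequality, its average error over nonempty $S$ is then at least $1-(N+1)/(2^n-1)$.

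We now introduce the terminology for the general result.

**Definition 4.2.** *A class $\mathcal C$ is* symmetric *if it is closed under permuting and negating input coordinates. A randomized algorithm $\mathcal A$ is an* $(\epsilon,\delta)$ shallow learner *for $\mathcal C$ if, for some $s=poly(n)$, it runs in time $s$ and has the following property. Given uniform examples labeled by any $g\in\mathcal C$, it outputs at most $s$ vectors $p_q\in\mathbb Z^n$ with $\|p_q\|_1\le s$. With probability at least $1-\delta$, there are functions $\varphi_q:\mathbb Z\to[-s,s]$ such that $\sum_q\varphi_q(p_q\cdot x)$ has error at most $\epsilon$.*

The workspace of $\mathcal A$ does not include its read-only examples and random bits, or its write-only output. Any efficient learner that outputs networks (1) with polynomially bounded parameters gives a shallow learner, by rescaling and rounding the hidden weights. This costs an arbitrarily small inverse polynomial in error.

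**Theorem 4.3.** *Let $n^{-O(1)}\le\epsilon,\delta\le1/2$. Let $\mathcal C$ be a symmetric class of at most $2^{poly(n)}$ functions, each with $|\mathbb E g|\le1-\epsilon$, and let $\mathcal A$ be an $(\epsilon,\delta)$ shallow learner for $\mathcal C$. There are $m,N,T\le poly(n)$, $\nu>0$ and a schedule such that, for every $g\in\mathcal C$, training by (2) with noise $\nu$ ends with error at most $2\epsilon$ with probability at least $1-5\delta$. Moreover:*

*(a) if $\mathcal A$ uses $O(n\log n)$ bits of workspace, then $1/\nu$ and all rates are at most $poly(n)$;*

*(b) in general, they are at most $2^{poly(n)}$.*

*Proof.* See Appendix A. □

Symmetry is unavoidable. The procedure commutes in distribution with permuting and negating inputs, so a schedule that learns $g$ also learns its images (Abbe & Boix-Adserà, 2022).

**Corollary 4.4.** *Fix a polynomial bound. Let $\mathcal C$ consist of all $g$ with $|\mathbb Eg|\le1/2$ that are computed exactly by a network (1) whose width and integer parameters obey this bound. If $\mathrm P=\mathrm{NP}$, then some schedule with polynomial $m,N,T$ learns every $g\in\mathcal C$ to error $1/10$ with probability $9/10$.*

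*Proof.* If $\mathrm P=\mathrm{NP}$, a network obeying the bound and agreeing with the examples can be found in polynomial time. There are $2^{poly(n)}$ such networks and their values are polynomially bounded, so a union bound shows that this is a $(1/20,1/50)$ shallow learner. Apply Theorem 4.3(b). □

We now give the proof idea of Theorem 4.3. The output weights are kept tiny, so the hidden units evolve independently. By Proposition 3.4, the schedule can set $\gamma$ to any nonzero value without knowing the data. When $|\gamma|$ is large, a bias step moves the bias up or down, according to the sign of $\gamma$. When $\gamma$ is near zero, a bias step does nothing to a unit that is active on all examples. It does move a unit that is inactive on exactly one positive example, and by a known amount. This is a conditional instruction, and with it the schedule can apply any lookup table to the bias (Lemma A.3).

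The bias of each unit thus becomes the state of a finite controller. The controller lowers the bias to select examples, reads their labels and inner products, and adds them to its weight vector. Fact 3.1 lets it address single coordinates, so the weight vector becomes a memory with $n$ cells. Every useful unit runs $\mathcal A$ in this memory and then turns into one of the required features. The remaining units are driven inactive on the whole sample. Finally, we train the output layer.

Errors are not amplified, because each hidden update is a translation as long as the active set is unchanged. This is why inverse polynomial precision suffices in part (a).

## 5 CONCLUSION AND FUTURE DIRECTIONS

A standard architecture and a random initialization do not confine gradient descent to the SQ model. With four designed learning rates and a sufficiently small inverse polynomial noise level, a two-layer ReLU network learns all nonconstant parities in polynomial time. An explanation of why such networks fail on parities in practice must therefore use something further, such as the form of the schedule, the noise level or the available resources.

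Our construction needs the four rates to be separate, and we do not know whether a single shared rate suffices. It would also be interesting to remove the workspace condition from Theorem 4.3(a). This seems to require units that share memory, since one unit holds only $O(n\log n)$ bits at logarithmic precision.

## REFERENCES

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

E. Abbe, E. Cornacchia, J. Hązła, and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. *ICLR*, 2025.

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

Anonymous. Learning Boolean functions with neural networks. Manuscript, n.d.

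B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21(1), 1992.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.

L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. Robbing the Fed: directly obtaining private data in federated learning with modified models. *ICLR*, 2022.

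A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. *FOCS*, 1996.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

I. Shoshani and O. Shamir. Hardness of learning fixed parities with neural networks. Preprint, 2025.

H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50(1), 1995.

G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inf. Theory*, 32(1), 1986.

## A APPENDIX

This appendix proves Theorem 4.3. Enlarge the integer $s$ so that $n,1/\epsilon,1/\delta,\log_2|\mathcal C|\le s$. In case (a), also arrange that the workspace is at most $n\lfloor\log_2s\rfloor$ bits. We enforce the time, space and output bounds of $\mathcal A$ on all inputs, and treat missing output vectors as zero.

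Set $m=s^C$ and $N=m^2$, where $C$ is a large constant that is chosen last. **The exponents in $s^{O(1)}$ never depend on $C$.** Hence every quantity $s^{O(1)}m^{-1/3}$ below is as small as we need.

### A.1 THE SAMPLE

For an index $*\in[m]$, let $h_i$ be the Hamming distance from $x_i$ to $x_*$, and let
$$G_k=\sum_{i:\,h_i=\lfloor n/2\rfloor+k}x_i\qquad(0\le k\le9).$$
Let $\pi_i$ be the probability, over an initial weight vector $w$, that $i$ is the unique minimizer of $w\cdot x_i$. Put $\pi=\sum_{i:y_i=1}\pi_i$. An *atom* is either $g$ or a function $\sigma(w\cdot x+b)$ with $\|w\|_1+|b|\le1$.

**Lemma A.1.** *With probability at least $1-\delta/4$, the following all hold.*

1. *The $x_i$ are distinct, and $|\bar y|\le1-\epsilon/2$.*
2. *Every parity of size at most $4$, and every product of two atoms, has empirical mean within $m^{-1/3}$ of its expectation.*
3. *For every $*$, the tuples $(h_i,G_0\cdot x_i,\dots,G_9\cdot x_i)$ are distinct, and some $h_i$ equals $\lfloor n/2\rfloor+10$.*
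4. $\pi\ge s^{-O(1)}$.

*Proof.* Items 1 and 2 follow from Hoeffding's inequality and union bounds. For the atoms, use a $1/m$-net of the $\ell_1$ ball, of size $(3m)^{n+1}$. The failure probability is $O(1/m)$.

For item 3, condition on distinct $x_*,x_i,x_j$ with $h_i=h_j$. By negating coordinates, assume that $x_*$ is all ones. Then $x_i-x_j$ has a coordinate equal to $2$ and another equal to $-2$. Call any other example *free* if its entries in these two coordinates differ. Reveal everything except the order of these two entries in the free examples. This determines all distances.

An example is free and lies at a given distance $\lfloor n/2\rfloor+k$, $0\le k\le10$, with probability $\Omega(n^{-1/2})$. So each of these distances has at least $m/n$ free examples, except with probability $e^{-\Omega(m/n)}$. The ten numbers $G_k\cdot(x_i-x_j)$ are now independent. Each is a constant plus four times a sum of at least $m/n$ random signs. They all vanish with probability at most $(n/m)^5$, and we take a union bound over $m^3$ triples. The same binomial estimate gives an example at distance $\lfloor n/2\rfloor+10$ from every $x_*$.

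For item 4, let $\zeta=\epsilon\delta/64$. Choose sets $K_w=\{x:w\cdot x\le t(w)\}$ of a common measure $\mu$, with $\zeta/(n+1)\le m\mu\le\zeta$. For Boolean $w$ these are Hamming balls, whose consecutive volumes have ratio at most $n+1$. For Gaussian $w$, take the $\mu2^n$ lowest points. By sign symmetry, $\Pr_w[x\in K_w]=\mu$ for every $x$. Hence
$$\pi\ge m_+\mu-\sum_{i\ne j}\Pr_w[x_i,x_j\in K_w].$$
The sum has expectation at most $(m\mu)^2$, so it is at most $\epsilon m\mu/8$ with probability at least $1-\delta/8$. Item 1 gives $m_+\ge\epsilon m/4$. Thus $\pi\ge\epsilon m\mu/8$. □

We call such a sample *good*, and assume a good sample from now on. Expanding the square in item 2 shows that the empirical and true errors of any network (1) differ by at most

$$\Big(1+|c|+\sum_j|a_j|(\|w_j\|_1+|b_j|)\Big)^2m^{-1/3}.\tag{3}$$

Write $(w_j^0,b_j^0)$ for the initial parameters. With probability $1-O(1/m)$, every unit satisfies $\sqrt n/2\le\|w_j^0\|_2\le2\sqrt n$, and unequal values among its $w_j^0\cdot x_i$ differ by at least $m^{-5}$. For Boolean weights this is automatic, and for Gaussian weights it is a union bound. We assume this too.

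Khintchine's inequality $\mathbb E|w\cdot x|\ge\|w\|_2/\sqrt2$ and item 2 give $\frac1m\sum_i\sigma(\pm w_j^0\cdot x_i)\ge\|w_j^0\|_2/3\ge2$. So, whatever its bias, every unit starts with both active and inactive examples. Its *gain* satisfies
$$\alpha_j:=\frac{\kappa^2}{m}\sum_i\sigma(w_j^0\cdot x_i+b_j^0)\in[\epsilon^2/4,\ 12n].$$

### A.2 FROM PROGRAMS TO SCHEDULES

The *state* of unit $j$ is $(w,b)=m^7(w_j,b_j)/\alpha_j$. For a state with active set $A$, define the following *moves*.

- $\mathsf{Push}(t,t')$, where $tt'\ge0$, adds $t|A|/m$ to $b$ and $t'\sum_{i\in A}x_i$ to $w$.
- $\mathsf{Shift}(t)$ abbreviates $\mathsf{Push}(t,0)$.
- $\mathsf{Lift}(t)$, where $t\ge0$, adds $t\sum_{i\notin A}\lambda_i$ to $b$.

A *program* is a sequence of moves applied to all units. A run has *margin* $\rho$ if $|w\cdot x_i+b|\ge\rho$ for all $i$ before every move. A unit with $A=\emptyset$ is *dead*, and no move changes it.

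We will repeatedly use the following *persistence* property. Suppose that the starting state of a run is changed by a vector whose $\ell_1$ norm is below the margin. Then all active sets stay the same, so the two runs differ by that same vector throughout.

**Lemma A.2.** *Let $Z\ge m^8$ bound the length of a program and the magnitudes of its parameters, and let $\rho\le1$. There is a schedule of length $O(Z)$, depending only on the program, $m$, $Z$ and $\rho$, with at most three iterations per move and five further iterations. Its rates are at most $(Z/\rho)^{O(1)}$, and it has the following property for some $\nu=(\rho/Z)^{O(1)}$. If all units run with margin $\rho$, then training with noise $\nu$ follows their runs to within $\rho/2$ in $\ell_1$. At the end $|c|\le2$, and the $|a_j|$ and $\nu$ can be made smaller than any fixed power of $\rho/Z$.*

*Proof.* Let $\Gamma=(Z/\rho)^{C'}$ for a large constant $C'$. Set $\tau=\Gamma^{-10}$ and $\nu=\tau^2$. Rates that are not mentioned are zero.

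The schedule keeps a nominal value of $\gamma$, initially $1$. It changes $\gamma$ to $\gamma'$ with the rate $\eta^c=1-\gamma'/\gamma$. If this rate would be negative, it first changes $\gamma$ to $-\gamma$. The schedule is as follows.

- At the start, set $\gamma=\Gamma$ and take one step with $\eta^a=\tau/\Gamma$.
- For $\mathsf{Push}(t,t')$, set $\gamma=\pm\Gamma$ with the common sign of $t$ and $t'$. Then use $\eta^b=|t|/(m^7\tau\Gamma)$ and $\eta^w=|t'|/(m^6\tau\Gamma)$.
- For $\mathsf{Lift}(t)$, set $\gamma=1/\Gamma$ and use $\eta^b=t/(m^6\tau)$.
- At the end, set $\gamma=1/\Gamma$.

We check this by induction on time. While the states follow their runs and $|a_j|\le\tau Z^{O(1)}$, the hidden units contribute at most $\tau Z^{O(1)}$ to $f$. Let $e=c-\bar y-\gamma\kappa$, with $\gamma$ nominal. An iteration replaces $e$ by $(\gamma'/\gamma)e$ plus a term of size at most $\Gamma^2\tau Z^{O(1)}$. So $|e/\gamma|$ grows by at most $\Gamma^3\tau Z^{O(1)}$ per iteration, and $|e|\le\Gamma^{-5}$ throughout. Therefore
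$$r_i=\kappa\big(\lambda_i-\gamma+O(\Gamma^{-4})\big).$$

After the first output step, $a_j=-(\tau\alpha_j/\kappa)(1+O(Z/\Gamma))$, and the accumulated noise preserves this estimate. By (2), a hidden step then changes the bias of the state by
$$m^6\tau\eta^b\,(1+O(Z/\Gamma))\sum_{i\in A}\big(\gamma-\lambda_i+O(\Gamma^{-4})\big),$$
and it changes $w$ analogously. The set $A$ is correct because of the margin. Since $-\sum_{i\in A}\lambda_i=\sum_{i\notin A}\lambda_i$, each move is executed with error $Z^{O(1)}/\Gamma$. These errors and the noise sum to less than $\rho/2$. □

Write $u=\min_i(w\cdot x_i+b)$. A state is *anchored* at $*$ if $y_*=1$ and $w\cdot(x_i-x_*)\ge1$ for all $i\ne*$. In that case $u=w\cdot x_*+b$. The next lemma is the main tool.

**Lemma A.3.** *Let $\rho\le1/2$. Let $\mathcal U\subset[2\rho,\infty)$ be a finite set whose points are at least $2\rho$ apart, and let $F:\mathcal U\to[2\rho,\infty)$. There is a program of $2|\mathcal U|+1$ moves, depending only on $F$ and $\rho$, that acts on every anchored state with $u\in\mathcal U$ as follows. It leaves $w$ unchanged, replaces $u$ by $F(u)$, and has margin $\rho$.*

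*Proof.* Let $R=\max\mathcal U$. Go through $p\in\mathcal U$ in increasing order. Shift so that the shift parameters used so far sum to $-p-\rho$, and then apply $\mathsf{Lift}(R+F(p)-p)$. Finish with $\mathsf{Shift}(\rho)$.

Consider a unit that starts at $p$. Before its own round it has $u\ge\rho$, so shifts act exactly and lifts do nothing. In its own round it reaches $u=-\rho$, where only the anchor is inactive. Since $\lambda_*=1$, the lift raises $u$ by $R+F(p)-p$. In a later round $p'$ it has $u=R+F(p)-p'-\rho\ge\rho$. It ends at $F(p)$. □

### A.3 STARTING FROM THE RANDOM INITIALIZATION

Call a unit *useful* if $w_j^0\cdot x_i$ has a unique minimizer $*$ and $y_*=1$.

**Lemma A.4.** *Let $Q\le m$ and $H$ be positive integers, and let $0<\xi\le1$. There are $U=m^{O(1)}/\xi\ge m^7$ and a program of $m^{O(1)}$ moves, with parameters at most $m^{O(1)}UH$, such that the following holds with probability $1-O(1/m)$.*

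*All units run with margin $m^{-13}$. Units that are not useful die, with all preactivations at most $-1$. Each useful unit receives a* role *$q\in[Q]$, and its final state divided by $U$ is within $\xi$ in $\ell_1$ of the state with $w=-Hx_*$ and $u=q$.*

*Given any initial weight vector satisfying the norm bounds, each role has probability at least $1/(2Q)$.*

*Proof.* Initially the preactivations of a state have magnitude at most $m^8/3$, and unequal ones differ by at least $m^2/(12n)\ge Q+2$. Put $R=m^9$. While $w$ is unchanged, $u\le-R$ implies that all preactivations are at most $-1$.

**Roles.** Apply $\mathsf{Shift}(R)$. Every unit now has $0<u<R$. Its role is the residue of $\lceil u\rceil$ modulo $Q$.

Fix $w^0$, and write $t_i=w^0\cdot x_i$ and $t_*=\min_it_i$. The range of $b^0$ splits into at most $m+1$ intervals on which the initial active set $A$ is constant. On each of them,
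$$u=\frac{m^7(t_*+b^0)}{\alpha}+\frac{R|A|}{m},\qquad \frac{du}{db^0}=\frac{m^6\kappa^2\sum_{i\in A}(t_i-t_*)}{\alpha^2}\ge\frac{m^7}{\alpha},$$
because $t_*+b^0\le0$. The derivative is monotone on each interval. So the density of $u$ is a sum of at most $m+1$ functions, each monotone on its support and at most $6n/m^7$.

This density is at most $1$ and has total variation at most $m^{-4}$. Translating it by $1$ changes it by at most $m^{-4}$ in $L^1$. Hence the probabilities of any two roles differ by at most $Qm^{-4}\le1/(2Q)$. A union bound also shows that, with probability $1-O(1/m)$, no unit has $u$ within $m^{-13}$ of an integer or an initial preactivation within $m^{-13}$ of zero. This gives the margins below.

**Filtering.** Put $Y=mR$. For $p=1,\dots,R$, let $q(p)\in[Q]$ be the residue of $p$, and apply
$$\mathsf{Shift}(-1),\quad\mathsf{Shift}(mY),\quad\mathsf{Shift}(-(m-1)Y),\quad\mathsf{Lift}(Y+R-p+q(p)),\quad\mathsf{Shift}(-Y).$$
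If $u>0$ after the first move, the other four have no net effect. A unit first reaches $u\in(-1,0)$ in the round $p$ equal to its starting value of $\lceil u\rceil$. Suppose that it has $k<m$ minimizers. The second and third moves together add $(1-k)Y$ to $u$, so the unit dies if $k\ge2$.

If $k=1$ and $y_*=-1$, then $\lambda_*\le-1/m$ and the lift kills it. If $k=1$ and $y_*=1$, the last two moves add $R-p+q$. The unit then keeps $u>0$ and finishes with $u\in(q-1,q)$.

**Replacing the weights.** Apply
$$\mathsf{Shift}(-Q),\qquad\mathsf{Push}(3mnUH,\ UH),\qquad\mathsf{Push}(0,-UH).$$
Only the anchor is inactive before the second move, and all examples are active before the third. So $w$ changes by exactly $-UHx_*$, and $u$ changes by a known positive integer. Shift so that $|u-q|<1/2$. Apply Lemma A.3 with $\mathcal U=[Q]$, $\rho=1/2$ and $F(q)=Uq$. By persistence, $|u-Uq|<1/2$ at the end. After division by a large enough $U$, this offset and the initial weights contribute less than $\xi$. □

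Moves are homogeneous, so from now on we measure states and move parameters in multiples of $U$.

### A.4 A CONTROLLER IN THE BIAS

Consider an anchored unit with $w\in\mathbb Z^n$, starting from $w=-Hx_*$ with $H=m^{O(1)}$. Call $d_i=w\cdot(x_i-x_*)$ the *depth* of example $i$. An integer $\theta\ge-1$ is *safe* if $\theta=-1$, or if it is below the largest depth and more than $4mn$ away from every depth.

A *controller* is a deterministic automaton with $m^{O(1)}$ states, that is, with $O(\log m)$ bits of memory. It starts in the state given by its role, runs for $m^{O(1)}$ steps, and may issue two instructions.

- $\mathsf{Scan}(\theta)$ returns $|\{i:d_i>\theta\}|$ and $\sum_{i:d_i\le\theta}\lambda_i$. It is allowed for integers $\theta\ge-1$ for which the first number is positive.
- $\mathsf{Write}(\theta,\theta')$ adds $\sum_{d_i>\theta}x_i-\sum_{d_i>\theta'}x_i$ to $w$ and returns the change in $w\cdot x_*$. It is allowed if both thresholds are safe.

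Between instructions, all depths other than $d_*=0$ must lie in $[10mn,3Hn]$. At the end, the controller names an integer bias of magnitude $m^{O(1)}$.

**Lemma A.5.** *Every controller is executed by a program, depending only on the controller, whose length and parameters are at most $m^{O(1)}$ and whose margin is $m^{-O(1)}$. If the controller also has a work tape of $m^{O(1)}$ bits, the same holds with margin $2^{-m^{O(1)}}$ and with the final bias accurate to within $1$.*

*Proof.* Number the controller's states $1,\dots,M$, with $M\ge3Hn$. Between operations, $u$ is the number of the current state. The program cycles through three *probes*:
$$\mathsf{Lift}\Big(\frac1{4m(M+1)}\Big),\qquad\mathsf{Push}(0,1),\qquad\mathsf{Push}(0,-1).$$

Suppose that state $z$ asks for the threshold $\theta$ at the next probe. Use Lemma A.3 and then $\mathsf{Shift}(-M-2)$ to reach $u=-\theta-z/(M+1)$. The active set is now exactly $\{i:d_i>\theta\}$. Apply the probe, followed by $\mathsf{Shift}(mY)$ with $Y=4(M+mn)$. Let $A'$ be the active set after the probe. If it is nonempty, then
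$$u=-\theta-\frac z{M+1}+o+Y|A'|\ge1,$$
where $o$ is the change in $u$ caused by the probe.

For a push, $o$ is an integer of magnitude at most $mn$, namely the change in $w\cdot x_*$. For the lift, $o$ is $1/(4m(M+1))$ times $\sum_{d_i\le\theta}\lambda_i$. This sum is a rational of magnitude and denominator at most $m$, so the lift does not alter the active set.

In both cases the possible values of $u$ lie in a known set of $m^{O(1)}$ points that are $m^{-O(1)}$ apart. The value of $u$ determines $z$ through its fractional part, and then $\theta$, $o$ and $|A'|$. A second use of Lemma A.3 sets the next state.

A scan uses the first probe and a write uses the other two. Unused probes take $\theta=-1$, and the two pushes then cancel. One push changes depths by at most $2mn$ and preactivations by at most $mn$. By safety, the state stays anchored, the second threshold selects the intended examples, and the deepest example stays active. A controller that finishes early idles. It has kept track of $w\cdot x_*$, so a last table and shift set the bias that it names.

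For the second claim, store a circular tape $\beta_1,\dots,\beta_{M'}\in\{0,1\}$ by adding $\varepsilon\sum_j\beta_j4^{-j}$ to $u$. The tape starts at zero, and $\varepsilon$ starts below half the margin. By persistence, the moves above preserve the tape.

To rotate it, apply Lemma A.3 to the points $z+\varepsilon\beta_1/4$ with $\rho=\varepsilon/8$. The remaining digits contribute less than $\varepsilon/12$, so they persist. Map each point to $z'+\varepsilon\beta'4^{-M'-1}$, where $z'$ is the new state and $\beta'$ is the bit to be written. This reads one bit, appends one bit, and replaces $\varepsilon$ by $\varepsilon/4$. Perform one rotation in every cycle, and let the controller wait for the cell that it needs. □

### A.5 RUNNING THE LEARNER IN THE WEIGHTS

Set
$$K=m^2,\qquad D=100K^3,\qquad K_0=4mn+1,\qquad H=DK_0^{11}.$$
For an anchor $*$, define
$$w_{\rm base}=-Hx_*+D\sum_{k=0}^9K_0^kG_k.$$
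We have $|G_k\cdot(x_i-x_j)|\le2mn<K_0$. So by Lemma A.1(3), the depths under $w_{\rm base}$ are distinct multiples of $D$. They define a *ranking* of the examples that depends only on the sample and the anchor.

Let $\ell=\lceil5\log_2s\rceil$. A *seed* is a list of $\ell+1+s$ distinct ranks, together with random bits for $\mathcal A$. Let $z_0,\dots,z_\ell$ be the inputs at the first $\ell+1$ listed ranks. The *address* of coordinate $k$ is the string $(z_0(k)z_a(k))_{a=1}^\ell$.

A seed is *valid* for the anchor if it avoids rank $m$ and all addresses are distinct. In that case, list the coordinates $k_1,\dots,k_n$ in order of address, and define the signed permutation
$$(\Pi x)(j)=z_0(k_j)\,x(k_j).$$
Let $p_1,\dots,p_s$ be the output of $\mathcal A$ on the examples $(\Pi x_i,y_i)$ at the remaining $s$ ranks. For an invalid seed, put $\Pi=I$ and $p_q=0$. Finally, define
$$W_q=\Pi^{-1}p_q-4s\,x_*,\qquad B=5sn.$$
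Then $W_q\in\mathbb Z^n$ and $\|W_q\|_1\le B$.

**Lemma A.6.** *Fix $2s$ seeds. Let a role consist of one of these seeds, an index $q\in[s]$, and an integer $\theta\in[-B-1,B]$. There is a controller, depending only on $\mathcal A$, the parameters and the seeds, that ends from every role and anchor with*
$$\Big\|\frac{(w,b)}{4mK^2}-(W_q,-\theta)\Big\|_1\le s^{O(1)}m^{-1/3}.$$
*In case (a) of Theorem 4.3 it needs no work tape.*

*Proof.* **Separating the examples.** The controller builds $w_{\rm base}$ one copy of $G_k$ at a time. It uses the thresholds $H(2h-1)$ and $H(2h+1)$, where $h=\lfloor n/2\rfloor+k$. Every depth stays within $H/2$ of $2Hh_i$. By Lemma A.1(3) there is a deeper example, so these thresholds are safe.

Renumber the examples by rank, so that $x_1=x_*$. Write $w=w_{\rm base}+v$, where we will keep $\|v\|_1\le K^3$. Each depth is then within $D/50$ of its base value.

For $i<m$, scanning $\theta=0,1,2,\dots$ until the count falls to $m-i$ finds $d_i$. The jump in the second returned value is $\lambda_i$, whose sign is $y_i$. Reducing $d_i$ modulo $D$ gives $v\cdot(x_i-x_*)$. The controller tracks $v\cdot x_*$, so it obtains $v\cdot x_i$.

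It can add $\pm x_i$ to $v$ by using the thresholds at distance $D/2$ on either side of the base depth, with $-1$ as the lower threshold for the anchor. By adding $x_j$, reading, and subtracting $x_j$, it also obtains $x_j\cdot x_i$ for $i,j<m$.

**Three registers.** Keep $v=K^2v_1+Kv_2+v_3$, where the $v_r$ are integer vectors with $\|v_r\|_1<K/2$. The numbers $v_r\cdot x_i$ are the balanced base-$K$ digits of $v\cdot x_i$. So each register can be read, and incremented by examples, separately.

Between the operations below we maintain $v_r=4m(V_r+E_r)$, with $V_r\in\mathbb Z^n$ and $\|E_r\|_1<1/2$. Rounding then gives $V_r\cdot x_i$ exactly. The operation $V_r\leftarrow V_r\pm z_0$ consists of $4m$ increments and has no error.

For $a\in[\ell]$ and $e=\pm1$, let $P_{a,e}$ be the projection onto the coordinates where $z_0\circ z_a=e$. Fact 3.1 gives $4P_{a,e}V=\mathbb E[\psi(x)x]$, where
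$$\begin{aligned}\psi(x)=2V\cdot x+e\big[&(z_0\cdot z_a)(V\cdot x)+(z_0\cdot V)(z_a\cdot x)\\&+(z_a\cdot V)(z_0\cdot x)-(z_0\cdot x)(z_a\cdot x)(V\cdot x)\big].\end{aligned}$$
Take $V=V_{r'}$ with $r'\ne r$. The controller computes the integers $\psi(x_i)$ one at a time and adds $\pm\sum_{i<m}\psi(x_i)x_i$ to $v_r$. This performs
$$V_r\leftarrow V_r\pm P_{a,e}V_{r'}.\tag{4}$$
Each coordinate of $\psi(x)x$ has degree at most $4$. If $\|V_{r'}\|_1\le s^{O(1)}$, then Lemma A.1(2) shows that $E_r$ changes by at most $s^{O(1)}m^{-1/3}$ in $\ell_1$. All partial sums have norm at most $ms^{O(1)}$.

**Single coordinates.** Suppose that (4) is available for projections $P$ and $P'$ between any two registers. The sequence
$$V_3\leftarrow V_3\mp PV_2,\quad V_2\leftarrow V_2+P'V_1,\quad V_3\leftarrow V_3\pm PV_2,\quad V_2\leftarrow V_2-P'V_1$$
adds $\pm PP'V_1$ to $V_3$ and restores $V_2$. The same holds with the registers permuted.

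Balanced recursion therefore gives (4) for any product $\prod_{a=1}^\ell P_{a,e_a}$, using $O(\ell^2)$ basic operations. Norms at most double at each of the $\lceil\log_2\ell\rceil$ levels. This product is the projection $P$ onto the coordinates with address $(e_a)$.

The controller can now compute $z_0\cdot Pz_0$, the number of coordinates with a given address, and undo the computation. By looping over the $2^\ell\le2s^5$ addresses, it checks validity and finds the projection $P_j$ onto any $k_j$. If the seed is invalid, it leaves all $V_r$ at zero and goes to the last step of the proof. Seeds containing rank $m$ are recognized at the outset.

**Simulation.** Regard the entries of $\Pi V_1$ as $n$ memory cells, and keep $V_2=V_3=0$ between accesses.

- To read cell $j$, add $P_jV_1$ to $V_2$, read $V_2\cdot z_0$, and undo the addition.
- To change cell $j$ by $\pm1$, add $z_0$ to $V_2$, add $\pm P_jV_2$ to $V_1$, and subtract $z_0$ from $V_2$.
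- To read the input bit $(\Pi x_i)(j)$, increment cell $j$, observe the change in $V_1\cdot x_i$, and undo the increment.

The controller runs $\mathcal A$ with these operations. The seeds are part of its transition table, and the head positions are in its own memory. Each cell stores one coordinate of the output $p_q$. In case (a) it also stores $\lfloor\log_2s\rfloor$ bits of workspace, and the two together form an integer of size $O(s^2)$. In case (b) the workspace is on the tape of Lemma A.5. Afterwards the controller rewrites the cells so that $\Pi V_1=p_q$.

There are $s^{O(1)}$ register operations, all on vectors of norm $s^{O(1)}$. So $\|E_r\|_1\le s^{O(1)}m^{-1/3}<1/2$ and $\|v_r\|_1\le ms^{O(1)}<K/2$, as required. The controller stores only a constant number of integers of size $m^{O(1)}$, one address, and a recursion stack of $O(\log\ell)$ bits.

**Producing the feature.** The controller subtracts the copies of the $G_k$, using the same thresholds as before. It then repeats $\mathsf{Write}(-1,5mn)$, which adds $x_*$, until $w=-16smK^2x_*+v$. Since $\|v\|_1\le4mK^2(s+1)$, the depths of the other examples stay above $10mn$. Finally it names the bias $-4mK^2\theta$. □

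### A.6 PROOF OF THEOREM 4.3

**Choosing the seeds.** Fix $g\in\mathcal C$. Call an anchor *successful* for a seed if the seed is valid and some $\sum_q\varphi_q(p_q\cdot\Pi x)$, with $|\varphi_q|\le s$, has error at most $\epsilon$.

Draw the sample, then an anchor $i$ among the positive examples with probability $\pi_i/\pi$, and then an independent uniform seed. If the sample is not good, use an arbitrary ranking instead. Whatever the ranking, the seed selects a uniformly random list of distinct indices, independent of the sample. So the selected inputs are i.i.d. uniform.

Consequently, two addresses collide with probability at most $n^22^{-\ell}\le s^{-3}$, and rank $m$ is used with probability at most $2s/m$. Given $z_0,\dots,z_\ell$, the learner receives uniform examples of $g\circ\Pi^{-1}\in\mathcal C$. The probability that the sample is good and the anchor is unsuccessful is therefore at most $1.1\delta$.

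Apply Markov's inequality twice. At least half of all seeds have the following property: with probability at most $4.4\delta$, the sample is good but the successful anchors have total weight $\sum\pi_i$ below $\pi/2$. A random list of $2s$ seeds contains such a seed for every $g\in\mathcal C$, except with probability $|\mathcal C|2^{-2s}\le2^{-s}$. Fix such a list.

**Training the hidden layer.** There are $Q=s^{O(1)}$ roles. Take the controller of Lemma A.6 and its program from Lemma A.5. Precede it by the program of Lemma A.4, with $\xi$ below half the controller's margin. By persistence, the two programs compose.

Apply Lemma A.2 to the result. The number of moves is $m^{O(1)}$. We may take $Z/\rho=m^{O(1)}$ in case (a), and $Z/\rho=2^{m^{O(1)}}$ in case (b). The schedule depends only on $\mathcal A$, the parameters and the seeds.

Put $\Theta=4mK^2U/m^7$, and take $Z\ge\Theta$. After this phase, each useful unit has actual parameters
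$$(w_j,b_j)=\Theta\alpha_j\big((W_q,-\theta)+e_j\big),\qquad\|e_j\|_1\le s^{O(1)}m^{-1/3},\tag{5}$$
where $W_q$ and $\theta$ are determined by its anchor and role. All other units are dead.

**A good output layer.** Fix $g$ and the seed chosen for it. Assume that its successful anchors have weight at least $\pi/2$. Let $I$ consist of those with $\pi_i\ge\pi/(4m)$, so that $\pi_I:=\sum_{i\in I}\pi_i\ge\pi/4$.

A unit has anchor $i\in I$ and a given role with probability at least $\pi_i/(3Q)$. This follows from Lemma A.4, since the norm bounds fail only with probability $e^{-\Omega(n)}$. We have $N\pi_i/Q\ge m/s^{O(1)}$. By Chernoff's inequality, with probability $1-O(1/m)$ every such pair of anchor and role is taken by at least $N\pi_i/(6Q)$ units.

Fix $i\in I$. We have $W_q\cdot x\equiv p_q\cdot\Pi x\pmod{4s}$ and $|p_q\cdot\Pi x|\le s$. So $\varphi_q(p_q\cdot\Pi x)$ is a function of the integer $W_q\cdot x\in[-B,B]$. Taking second differences writes it as a combination of the functions $\sigma(W_q\cdot x-\theta)$, $-B-1\le\theta\le B$, with coefficients of magnitude at most $4s$. Summing over $q$ gives a network $f_i$ with error at most $\epsilon$. By convexity, $f^*=\sum_{i\in I}(\pi_i/\pi_I)f_i$ also has error at most $\epsilon$.

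Let $\beta$ be the vector consisting of $c$ and the numbers $\Theta\sqrt N a_j$ for the useful units. The corresponding features are $1$ and $\sigma(w_j\cdot x+b_j)/(\Theta\sqrt N)$. By (5), the feature vector has norm at most a known $\Lambda=s^{O(1)}$. By Cauchy–Schwarz, the bound (3) for the network with coefficients $\beta$ is at most $(1+s^{O(1)}\|\beta\|_2)^2m^{-1/3}$.

Spread each coefficient of $f^*$ equally over the units with the corresponding anchor and role, and divide by their gains. The resulting vector $\beta^*$ has entries of magnitude at most
$$\frac{\pi_i}{\pi_I}\cdot\frac{4s\sqrt N}{\alpha_j}\cdot\frac{6Q}{N\pi_i}\le\frac{s^{O(1)}}{\sqrt N}.$$
Hence $\|\beta^*\|_2\le s^{O(1)}$. By (5) and (3), its empirical error is at most $\epsilon+s^{O(1)}m^{-1/3}$.

**Training the output layer.** Let $\eta=\Lambda^{-2}$. Run $t$ more iterations with
$$\eta^c=\eta,\qquad\eta^a=\eta/(\Theta^2N),\qquad\eta^w=\eta^b=0.$$
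Without noise, this is gradient descent on $\beta$ with rate $\eta$, starting from $\|\beta_0\|_2\le3$. By Fact 3.3, a fixed $t=s^{O(1)}$ gives empirical error at most $3\epsilon/2$. Since the loss is nonnegative, the same inequality gives $\|\beta_t\|_2\le s^{O(1)}$. The bound (3) holds for all hidden weights at once, so the true error of the network with coefficients $\beta_t$ is at most $7\epsilon/4$.

The noise in this phase is too small to reactivate a dead unit on the sample. It perturbs the features, and each update of $\beta$, by at most $\nu Z^{O(1)}$. The update is nonexpansive, so the total effect is also at most $\nu Z^{O(1)}$. The dead units keep their tiny output weights and contribute at most $\tau Z^{O(1)}$ at every point of the hypercube. The final error is therefore at most $2\epsilon$.

The total failure probability is at most $\delta/4+4.4\delta+O(1/m)\le5\delta$. □
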